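# The Price of an Unknown Noise Mean in Certified Robust Phase Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** Buna and Rebeschini showed that an $n$-dimensional signal can be estimated from $\widetilde O(n)$ Gaussian phaseless measurements, despite heavy-tailed noise and an $\varepsilon$ fraction of outliers. They concluded that not knowing the noise mean costs nothing. We show that this conclusion does not extend from estimates to error bars that are valid for the covariates actually observed. Exhaustive search certifies such an error bar from $O(n)$ samples, whether or not the mean is known. Efficient certification takes, up to logarithms, $n+\varepsilon^2n^2$ samples with a known mean and $n^2+\varepsilon n^3$ with an unknown one. The upper bounds are polynomial-time algorithms, and the lower bounds are proved for low-degree polynomials. We also determine the threshold when the mean is known approximately, where the exponents $3/2$, $4/3$ and $2/3$ appear.

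## 1 Introduction

Algorithmic robust statistics has recently moved from mean estimation and linear regression to non-convex problems. A basic example is phase retrieval, in which a signal $x^*\in\mathbb R^n$ is to be recovered, up to sign, from samples of

$$y=(a^\top x^*)^2+z,\qquad a\sim\mathcal N(0,I_n).\tag{1}$$

The noise $z$ is independent of $a$ and may be heavy-tailed, and an adversary replaces an $\varepsilon$ fraction of the pairs $(a,y)$.

Buna and Rebeschini (2025) treat two scenarios: the noise mean is known to be zero, or it is unknown. By subtracting samples in pairs, they obtain the same guarantees in both. Das and Batra (2026) made both procedures run in polynomial time with $\widetilde O(n)$ samples. For estimation, the mean is therefore a harmless nuisance parameter.

These guarantees rely on the inliers being Gaussian. A natural improvement is to have the algorithm check what it needs on the data, and return a radius that provably contains every signal explaining them. We ask how many samples this takes, and whether the mean remains harmless.

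### 1.1 Our contributions

Scale the signal to unit norm. Suppose that the noise level is at most $\sigma$ and the noise mean is known to lie in $[-M,M]$. The two scenarios above are $M=0$ and $M=\infty$. With $\Lambda=M+\sigma$, define

$$\begin{aligned}
m_0(n)&=n+\varepsilon^2n^2,\\
m_1(n)&=m_0(n)+\min\{n^2,\ \Lambda n^{3/2}+\varepsilon^{2/3}\Lambda^{4/3}n^2\},\\
m_2(n)&=n^2+\varepsilon n^3.
\end{aligned}\tag{2}$$

Let $m_*=m_1$ if $\Lambda\sqrt\varepsilon\le c$, and $m_*=m_2$ if $\Lambda\sqrt\varepsilon\ge C\log(1/\varepsilon)$. Theorems 3.1 and 3.2 give matching low-degree lower bounds and algorithms for the radius that can be certified from $m$ samples with Gaussian covariates. Up to logarithmic factors in $m$, it is

$$\infty\ \text{ for } m\ll m_0,\qquad \Theta(\sqrt\Lambda)\ \text{ for } m_0\ll m\ll m_*,\qquad \Theta(\sigma)\ \text{ for } m\gg m_*.$$

Since $m_2\ge n\,m_0$, an unknown mean raises the cost of a non-trivial error bar by a factor of at least $n$ at every contamination level. At $\varepsilon=n^{-1/2}$ the factor is of order $n^{3/2}$.

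**Table 1.** Sample sizes up to logarithms, for $\sigma$ and $\varepsilon$ below a small constant.

| Task | Known mean | Unknown mean |
|---|---|---|
| Estimation (Buna and Rebeschini; Das and Batra) | $n$ | $n$ |
| Radius $O(\sigma)$, unlimited time (Prop. 2.2) | $n$ | $n$ |
| **Radius $1/9$, efficiently** | $n+\varepsilon^2n^2$ | $n^2+\varepsilon n^3$ |
| **Radius $O(\sigma)$, efficiently** | $m_1$ with $\Lambda=\sigma$ | $n^2+\varepsilon n^3$ |

The proofs have three ingredients.

- **A hidden hyperbola.** Two signals produce intensities that differ by a constant when the covariates lie on a hyperbolic cylinder. We place them there without changing two conditional moments.
- **Outliers that repair moments.** A few outliers cancel the third moment. When the offset is large, they also repair the fourth and fifth.
- **Truncated moment certificates.** For $m<n^2$, single samples dominate the fourth moment in some directions. We certify moment bounds that hold in every direction once a negligible set of samples is removed.

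### 1.2 Notation and organisation of the paper

We write $\mathrm{dist}(x,x')=\min\{\|x-x'\|,\|x+x'\|\}$ and assume $n\ge2$. Norms are Euclidean for vectors and tensors, and operator norms for matrices. The absolute constants $c,C>0$ and the factor $\ell=(C\log m)^C$ may change between occurrences. We write $m_i$ for $m_i(n)$.

The monic Hermite polynomials are $\mathrm{He}_k$. The Hermite tensor $H_k(a)$ is the Wick power of $a$, so that $\langle H_k(a),w^{\otimes k}\rangle=\mathrm{He}_k(a^\top w)$ for unit $w$. Its contraction with $w$ along one index is $H_k(a)w$.

Section 2 defines certification and presents the main tools. Section 3 states the theorems, and Section 4 concludes. Related work and all proofs are in the Supplementary Material.

## 2 Setting and main ideas

### 2.1 Certified robust phase retrieval

**Definition 2.1.** A vector $x$ is *consistent* with a batch $\{(a_j,y_j)\}_{j=1}^m$ if there are a real $\mu$ with $|\mu|\le M$ and a set $U\subseteq[m]$ with $|U|\ge(1-\varepsilon)m$ such that

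$$\sum_{j\in U}\big(y_j-(a_j^\top x)^2-\mu\big)^2\le m\sigma^2.\tag{3}$$

A *certifier* receives the batch, the parameters $\sigma,M,\varepsilon$ and a candidate $\hat x$. On every input, it returns $R\in[0,\infty]$ such that $\mathrm{dist}(x,\hat x)\le R$ for all consistent $x$.

Suppose the noise has mean in $[-M,M]$ and standard deviation at most $\sigma/10$. By Markov's inequality, $x^*$ is consistent with probability at least $0.99$, whatever the covariates and the adversary are. So $R$ is a valid error bar.

We think of $\hat x$ as the output of robust gradient descent on earlier batches. Rescaling, **we assume $\|\hat x\|=1$**, and we write $t_j=a_j^\top\hat x$.

If $x$ and $\hat x$ are both consistent, the triangle inequality gives $|\mu|\le2M$ and a set $O$ with $|O|\le2\varepsilon m$ such that

$$e_j:=(a_j^\top x)^2-t_j^2-\mu\quad\text{satisfies}\quad\sum_{j\notin O}e_j^2\le4m\sigma^2.\tag{4}$$

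Without a limit on running time, the mean does not matter.

**Proposition 2.2.** *Fix $\hat x$, and let $m\ge Cn$, $\varepsilon\le c$ and $M\le\infty$. With probability at least $1-e^{-cm}$ over Gaussian covariates, the following holds after any $\varepsilon$-corruption. If $\hat x$ is consistent, then every consistent $x$ has $\mathrm{dist}(x,\hat x)\le C\sigma$.*

### 2.2 Hiding a second signal

Let $u\perp\hat x$ be a unit vector and $x=\hat x+ru$. Put $t=a^\top\hat x$, $s=a^\top u$ and $\theta=2t/r$. Then

$$(a^\top x)^2=(a^\top\hat x)^2+r^2\kappa\quad\Longleftrightarrow\quad s^2+\theta s=\kappa.\tag{5}$$

For $\kappa\ge0$, let $\pi(\theta,\kappa)$ be the mean-zero law on the roots of this quadratic. Multiplying the equation by powers of $s$ shows that its first five moments are

$$0,\quad\kappa,\quad-\theta\kappa,\quad\kappa^2+\theta^2\kappa,\quad-2\theta\kappa^2-\theta^3\kappa.\tag{6}$$

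Its $k$-th absolute moment is at most $\kappa(|\theta|+\sqrt\kappa)^{k-2}$ for $k\ge3$. With $\kappa=1$, the coordinate $s$ has the Gaussian mean and variance for every $t$. Yet $x$ explains the responses exactly as well as $\hat x$, once the noise mean is lowered by $r^2$.

Let $Q$ be the law of an uncorrupted batch from (1) with $x^*=\hat x$. Given laws $(\pi_t)_{t\in\mathbb R}$ whose absolute moments grow at most polynomially in $t$, define the *planted* law $P$ in two steps:

1. Draw a batch from $Q$ and an independent uniform unit vector $u\perp\hat x$.
2. Independently for each $j$, replace the coordinate $a_j^\top u$ by $s_j\sim\pi_{t_j}$, leaving $y_j$ unchanged.

A *statistic of degree $D$* is a function $f\in L^2(Q)$ that is a polynomial of degree at most $D$ in the covariates. It may depend arbitrarily on the responses.

**Lemma 2.3.** *Let $N=n/D$ and*

$$\lambda_k^2=\frac1{k!}\,\mathbb E_{t\sim\mathcal N(0,1)}\Big(\int \mathrm{He}_k\,d\pi_t\Big)^2,\qquad W=\sum_{k=1}^D\lambda_k^2\,(2/N)^{k/2}.$$

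*Every statistic of degree $D$ satisfies $(\mathbb E_Pf-\mathbb E_Qf)^2\le(e^{mW}-1)\mathrm{Var}_Q(f)$.*

### 2.3 Certifying moments

To exclude such signals, a certifier must control the moments of $s_j=a_j^\top w$ for all unit vectors $w$. For a suitable absolute constant $C_0$, put

$$\ell_0=(C_0\log m)^{C_0},\qquad K_k=C_0m+\ell_0n^{k/2}\sqrt m .$$

**Lemma 2.4.** *Let $m\ge n$. A polynomial-time algorithm, given any $a_1,\dots,a_m$, returns $S\subseteq[m]$ with $\|\sum_Sa_ja_j^\top\|\le Cm$ and the following properties. For $k\in\{2,3\}$, all unit $w$, all $v\in\mathbb R^S$ and all $O\subseteq S$,*

$$\Big(\sum_Sv_j\mathrm{He}_k(s_j)\Big)^2\le\ell_0n^{k-1}\sum_Sv_j^2s_j^2+K_k\|v\|^2,\tag{7}$$

$$\sum_Os_j^{2k-2}\le\ell n^{k-1}+C|O|^{1/k}K_k^{1-1/k}.\tag{8}$$

*With probability at least $1-m^{-2}$ over a Gaussian sample, $|S|\ge(1-13\varepsilon)m$ for every $\varepsilon\ge0$ and every $\varepsilon$-corruption of that sample.*

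**Lemma 2.5.** *Let $m\ge n$. There is a polynomial-time test that accepts a Gaussian sample with probability at least $1-Cm^{-2}$. Whenever it accepts, every unit $w$ has a set $B\subseteq[m]$ with*

$$\sum_{j\in B}(1+s_j^2)\le\ell n,\qquad\sum_{j\notin B}s_j^4\le Cm+\ell n\sqrt m,\qquad\Big|\sum_{j\notin B}s_j^3\Big|\le\ell n^{3/4}\sqrt m.$$

## 3 Main results

The lower bound holds in the most favourable case, where the batch is uncorrupted and the candidate is the true signal.

**Theorem 3.1 (Lower bound).** *There are absolute constants $c_1,C_1$ with the following property. Let $\sigma>0$, $0\le M<\infty$ and $\varepsilon\in[0,1/2]$, and let the noise under $Q$ have mean zero and variance at most $\sigma^2/400$. Let $1\le D\le n$ and $\eta\in(0,1]$, and suppose that*

$$n\le m\le c_1\,\eta\;m_i(n/D)$$

*for some $i\in\{0,1,2\}$. If $i=2$, suppose also that $\varepsilon>0$ and $\Lambda\sqrt\varepsilon\ge C_1\log(1/\varepsilon)$. Then there is a planted law $P$ such that:*

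*(a) With probability at least $0.9$ under $P$, every certifier returns $R\ge\sqrt{\Lambda/2}$. If $i=0$, it returns $R=\infty$.*

*(b) Every statistic $f$ of degree $D$ satisfies $(\mathbb E_Pf-\mathbb E_Qf)^2\le\eta\,\mathrm{Var}_Q(f)$.*

**Remark 3.1.1 (Interpretation).** A certifier that usually returns a smaller radius under $Q$ would distinguish $Q$ from $P$. Part (b) shows that no statistic of degree $D$ separates them, even weakly, as $\eta\to0$. For polylogarithmic $D$, this is the standard evidence of computational hardness (Kunisky et al., 2019). Its extension to all polynomial-time algorithms is conjectural.

**Remark 3.1.2 (Unknown mean).** A certifier for $M=\infty$ is also one for each finite $M$. Taking $M$ large, with $i=1$ if $\varepsilon=0$ and $i=2$ otherwise, gives the barrier $m_2$ for any prescribed radius, however large.

**Remark 3.1.3 (Statistical error bars).** When $\sigma\le M$, the planted inliers are i.i.d. given $u$ and satisfy $y=(a^\top x)^2+z'$. The noise $z'$ is a translate of $z$, independent of $a$, with mean in $[-M,0]$. So the bound also applies to error bars that need only be valid with high probability for i.i.d. inliers with independent noise. For $\varepsilon=0$ and $\Lambda\ge2$, the planted covariates are even isotropic and $O(1)$-sub-Gaussian.

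**Remark 3.1.4 (Exact arithmetic).** Lattice reduction can detect exactly discrete planted structure (Zadik et al., 2022). Our bound does not depend on such structure. Replacing $s_j$ by $\sqrt{1-\xi^2}s_j+\xi g_j$, with $g_j$ Gaussian, only decreases each $\lambda_k$. If $r$, $1/r$ and $1/\sigma$ are polynomially bounded, an inverse-polynomial $\xi$ keeps the second signal consistent.

We next give the matching algorithm, which has three configurations.

> **Procedure 1: Certifying a candidate**
>
> **Inputs:** a batch, a unit vector $\hat x$, and $\sigma,M,\varepsilon$. **Output:** a radius, which is $\infty$ if any check fails.
>
> 1. Check that $\hat x$ is consistent. Compute $S$ from Lemma 2.4.
>
> 2. Run one of the following.
>
> *`Coarse`.* Check that $\sum_Sa_ja_j^\top\succeq\frac m2I_n$. Find $\psi\in[-C,C]^S$, vanishing where $|t_j|>2$, such that $Z=\sum_S\psi_ja_ja_j^\top$ satisfies $Z\hat x=0$ and $Z\succeq\frac m4(I_n-\hat x\hat x^\top)$. Return $C\sqrt{\Lambda+\varepsilon}$.
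>
> *`Quartic`.* Check that $\sum_Sq(a_j)^2\ge10^{-3}m\,\mathbb E_{\mathcal N(0,I_n)}q^2$ for all polynomials $q$ of degree at most two. Return $C\sigma$.
>
> *`Cubic`.* Perform the `Coarse` checks. Flip the signs of the $a_j$ so that $t_j\ge0$, and regard $b_j=a_j-t_j\hat x$ as a vector in $\mathbb R^{n-1}$. Let $G_1=\{j:t_j\in[\frac12,1]\}$, $G_2=\{j:t_j\in[\frac32,2]\}$ and $G=G_1\cup G_2$. For $i=1,2$ and $k=0,1,2$, check that
> $$|G_i|\ge\frac m{20},\qquad\Big\|\sum_{G_i}t_j^kb_j\Big\|+\Big\|\sum_{G_i}(b_jb_j^\top-I_{n-1})\Big\|\le\ell\sqrt{mn}.$$
> Run the test of Lemma 2.5 on $(b_j)_{j\in G}$. Return $C\sigma$.

**Theorem 3.2 (Upper bound).** *There are absolute constants $c_2,C_2$ such that, for $\sigma,\varepsilon\le c_2$ and $\bar m=m/(C_2\log m)^{C_2}$, Procedure 1 is a certifier in each of these cases:*

*(i) `Coarse`, when $\bar m\ge m_0$;*

*(ii) `Quartic`, when $\bar m\ge m_2$, for any $M\le\infty$;*

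*(iii) `Cubic`, when $\bar m\ge m_1$, $\Lambda\le\sqrt n$ and $\Lambda\sqrt\varepsilon\le c_2$.*

*For fixed $\hat x$, with probability at least $1-1/m$ over Gaussian covariates, all checks pass whenever $\hat x$ is consistent. In (i) and (ii), this holds after any $\varepsilon$-corruption of covariates and responses. In (iii), it holds when only responses are corrupted.*

**Remark 3.2.1 (The bounds match).** If $\Lambda>\sqrt n$ and $\Lambda\sqrt\varepsilon\le c_2$, then $m_2\le2m_1$, so (ii) replaces (iii). If $\Lambda<\varepsilon$, then $m_1\le3m_0$. Hence the radius in (i) is $O(\sqrt\Lambda)$ whenever there is an intermediate regime. A radius of order $\sigma$ is optimal, since $(1+c\sigma)\hat x$ is usually consistent under $Q$. This gives the three regimes of Subsection 1.1.

**Remark 3.2.2 (Computational complexity).** The best set $U$ in (3) is an interval in the sorted list of residuals, so consistency of $\hat x$ is easy to check. Finding $\psi$ is a semidefinite program, which we show is feasible with constant slack. The other steps are norm and eigenvector computations for matrices of polynomial size. We count real arithmetic operations.

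## 4 Conclusion

An unknown noise mean is free for estimation in robust phase retrieval, and for certification by exhaustive search. For efficient certification, in the low-degree sense, it raises the sample size from $n+\varepsilon^2n^2$ to $n^2+\varepsilon n^3$.

Besides logarithmic factors, two gaps remain. We locate the transition from $m_1$ to $m_2$ only within the window $c\le\Lambda\sqrt\varepsilon\le C\log(1/\varepsilon)$. Also, the `Cubic` certificate is valid on every input, but we prove that its checks pass only for uncorrupted covariates.

# Supplementary Material

## A Related work

**Robust phase retrieval.** Buna and Rebeschini (2025) and Das and Batra (2026) study estimation with an unknown noise mean. Li et al. (2026) obtain asymptotic confidence regions in fixed dimension for noise of median zero. The `Coarse` configuration uses a PhaseLift dual certificate, as in Candès and Li (2014).

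Ellipsoid fitting shows why that certificate cannot handle an unknown mean. For $m\le cn^2$, there is typically $X\succeq0$ with $a_j^\top Xa_j=1$ for all $j$ (Hsieh et al., 2023). Then $\hat x\hat x^\top+r^2X$ fits the data for every $r$.

**Hardness of certification.** Our task is in the spirit of Bandeira (2016) and of testable learning (Rubinfeld and Vasilyan, 2023). Deducing hardness from an undetectable planting follows Bandeira et al. (2020). Matching moments along a hidden direction is due to Diakonikolas et al. (2017). Lemma 2.3 is a standard calculation of the kind found in Mao and Wein (2021) and Damian et al. (2024).

Two limiting cases of our construction are known. The case $\kappa=0$ is a planted sparse vector, whose threshold $\varepsilon^2n^2$ is due to Mao and Wein. The case $\varepsilon=0$, $r\to\infty$ is the planted affine planes problem (Ghosh et al., 2020), whose low-degree threshold is $n^2$ (Mao and Wein, 2021; Davis et al., 2021). To our knowledge, the hyperbolic planting and the terms $\Lambda n^{3/2}$, $\varepsilon^{2/3}\Lambda^{4/3}n^2$ and $\varepsilon n^3$ for phase retrieval are new.

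**Moment certificates.** Diakonikolas et al. (2025) use sum-of-squares to certify that small sets carry little second moment, at sample size $\varepsilon^2n^{2+\delta}$ for any fixed $\delta>0$. The case $k=2$ of Lemma 2.4 is a spectral certificate for this task with a polylogarithmic loss. Applying Cauchy–Schwarz and then regrouping indices is an idea from tensor problems (Ge and Ma, 2015; Hopkins et al., 2015). Lemma 2.5 is a truncated form of their cubic bound. Our filter follows Acharya et al. (2022).

## B Missing proofs from Section 2

### B.1 Proof of Proposition 2.2

Put $v=x-\hat x$, $v'=x+\hat x$ and $q(a)=(a^\top v)(a^\top v')-\mu$, so that $e_j=q(a_j)$. Under the Gaussian law,

$$\mathbb Eq^2=\|v\|^2\|v'\|^2+\langle v,v'\rangle^2+(\langle v,v'\rangle-\mu)^2\ge\|v\|^2\|v'\|^2+\mu^2/2.\tag{9}$$

Since $\max\{\|v\|,\|v'\|\}\ge1$, this is at least $\mathrm{dist}(x,\hat x)^2$. Apply Lemma D.1(a) to the uncorrupted indices outside $O$. Together with (4), it gives $10^{-3}\,\mathbb Eq^2\le4\sigma^2$. ∎

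### B.2 Proof of Lemma 2.3

Let $b_j\in\mathbb R^{n-1}$ be the component of $a_j$ orthogonal to $\hat x$. Expand

$$f=\sum_\alpha f_\alpha(t,y)\prod_jh_{\alpha_j}(b_j)$$

in orthonormal Hermite polynomials. The pair $(t,y)$ has the same law under $P$ and $Q$, and $\sum_{\alpha\ne0}\mathbb Ef_\alpha^2\le\mathrm{Var}_Q(f)$.

For $|\alpha_j|=k$, the Hermite generating function gives

$$\mathbb E_P[h_{\alpha_j}(b_j)\mid u,t,y]=\binom k{\alpha_j}^{1/2}u^{\alpha_j}\,\frac{\int\mathrm{He}_k\,d\pi_{t_j}}{\sqrt{k!}}.$$

Let $u'$ be an independent copy of $u$. Cauchy–Schwarz and the multinomial theorem show that

$$(\mathbb E_Pf-\mathbb E_Qf)^2\le\mathrm{Var}_Q(f)\sum_{d=1}^D\mathbb E\langle u,u'\rangle^d\sum_{k_1+\dots+k_m=d}\ \prod_j\lambda_{k_j}^2 .$$

Here $\lambda_0=1$ and $0\le\mathbb E\langle u,u'\rangle^d\le(d/(n-1))^{d/2}\le(2/N)^{d/2}$. The double sum is therefore at most $(1+W)^m-1$. ∎

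### B.3 Proof of Lemma 2.4

**The matrices.** Let $X_1$ be the Gram matrix of the $a_j$. For $k\in\{2,3\}$ with $m\ge n^k$, let $X_k$ be the Gram matrix of the tensors $H_k(a_j)$. For $m<n^k$, let $X_k$ be the symmetric $mn\times mn$ matrix

$$X_k[(i,\alpha),(j,\beta)]=\mathbf 1_{i\ne j}\sum_{\nu\in[n]^{k-1}}H_k(a_i)_{\beta\nu}\,H_k(a_j)_{\alpha\nu}.$$

Note that the row index $\alpha$ is attached to the column sample $j$. We claim that, with probability $1-m^{-2}$, a Gaussian sample satisfies

$$\max_j\|a_j\|^2\le\ell n,\qquad\|X_1\|\le Cm,\qquad\|X_k\|\le K_k/6.\tag{10}$$

The first two bounds are standard.

Suppose $m\ge n^k$. The vectorised $H_k(a)$ has second-moment matrix at most $k!$ times the identity, and squared norm at most $\ell n^k$ when $\|a\|^2\le\ell n$. Truncation and the matrix Chernoff bound (Tropp, 2012) give $\|X_k\|\le Cm+\ell n^k\le K_k/6$.

Suppose $m<n^k$, and apply Lemma D.2. The graph has edges $i\beta$, $j\alpha$, and $i\nu_l$, $j\nu_l$ for $l<k$. Thus $V=m^2n^{k+1}$. A separator meets both $\{i,\beta\}$ and $\{j,\alpha\}$. If it contains neither $i$ nor $j$, it contains all $k+1$ coordinate vertices. Hence $V_0\ge\min\{mn,n^{k+1}\}=mn$, and $\|X_k\|\le\ell n^{k/2}\sqrt m$. This proves (10).

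**Filtering.** First delete every sample that violates the first bound in (10). Then treat each of the three matrices $X$ in turn, writing $K$ for its bound in (10).

Give every sample a unit budget. While the submatrix on the remaining samples has norm $\lambda>3K$, take a unit eigenvector $h$ for an eigenvalue $\pm\lambda$. Charge each sample in proportion to the squared norm of its coordinates in $h$, until some budget is exhausted. Delete that sample.

Suppose the original sample satisfies (10), and split $h$ into its clean and corrupted parts $h_{\rm g}$ and $h_{\rm b}$. The clean rows of the eigenvalue equation give

$$\lambda\|h_{\rm g}\|\le K\|h_{\rm g}\|+\lambda\|h_{\rm b}\|,$$

so $\|h_{\rm b}\|^2\ge1/4$. Corrupted samples thus pay at least a quarter of all charges, and each matrix causes at most $4\varepsilon m$ deletions. The initial pruning deletes only corrupted samples. The total is at most $13\varepsilon m$.

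**Proof of (7).** On every input, the submatrix of $X_k$ on the final set $S$ has norm at most $K_k/2$. If $m\ge n^k$, the left side of (7) is at most $\|\sum v_jH_k(a_j)\|^2=v^\top X_kv$, which suffices. Otherwise it is at most

$$\Big\|\sum_Sv_jH_k(a_j)w\Big\|^2=\sum_Sv_j^2\|H_k(a_j)w\|^2+(v\otimes w)^\top X_k(v\otimes w),$$

with Euclidean tensor norms. We have

$$H_2(a)w=sa-w,\qquad H_3(a)w=s(aa^\top-I_n)-aw^\top-wa^\top.$$

So $\|H_k(a_j)w\|^2\le\ell(n^{k-1}s_j^2+n)$, and (7) follows for large $C_0$.

**Proof of (8).** Let $F$ be the left side of (8). We may assume $F>36|O|$, since $|O|\le K_k$.

For $k=2$, take $v=\mathbf 1_O$. Then (7) gives $F^2/4\le\ell_0nF+K_2|O|$.

For $k=3$, take $v_j=s_j\mathbf 1_{j\in O}$. Since $\|v\|^2\le\sqrt{|O|F}\le F/6$, we obtain $F^2/4\le\ell_0n^2F+K_3\sqrt{|O|F}$.

Each inequality implies (8). ∎

### B.4 Proof of Lemma 2.5

**The test.** Define the $n^2\times n^2$ matrix

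$$Y[(\alpha,\beta),(\alpha',\beta')]=\sum_{i\ne j}\sum_{\nu\in[n]}H_3(a_i)_{\alpha\alpha'\nu}\,H_3(a_j)_{\beta\beta'\nu}.$$

The test requires that Lemma 2.4 return $S=[m]$, and that

$$\|a_j\|^2\le\ell n,\quad|a_i^\top a_j|\le\ell\sqrt n\ \ (i\ne j),\quad\Big\|\sum_ja_j\Big\|\le\ell\sqrt{mn},\quad\|Y\|\le\ell mn^{3/2}.$$

The first three bounds are standard for Gaussian samples. The last follows from Lemma D.2: here $V=m^2n^5$, and the disjoint paths $\alpha,i,\alpha'$ and $\beta,j,\beta'$ give $V_0\ge n^2$.

**Even moments.** Let $B=\{j:s_j^2>2K_2/(\ell_0n)\}$ and $F=\sum_Bs_j^2$. The cutoff is at least $2$. So (7) with $v=\mathbf 1_B$ gives

$$F^2/4\le\ell_0nF+K_2|B|\le\tfrac32\ell_0nF,$$

and $|B|\le F\le6\ell_0n$.

Next take $v_j=(s_j^2-1)\mathbf 1_{j\notin B}$. Then (7) gives $\|v\|^4\le3K_2\|v\|^2$. Hence $\sum_{j\notin B}s_j^4\le6K_2+2m$.

**The third moment.** Let $d_j=(s_j^2-1)a_j-2s_jw$, the double contraction of $H_3(a_j)$ with $w$. Then $w^\top d_j=\mathrm{He}_3(s_j)$, and

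$$\sum_{i\ne j}d_i^\top d_j=(w\otimes w)^\top Y(w\otimes w)\le\ell mn^{3/2}.$$

For $i\ne j$, expanding and using $|s_j|\le\ell\sqrt n$ gives

$$|d_i^\top d_j|\le\ell\sqrt n\,(1+s_i^2)(1+s_j^2).$$

As $\sum_B(1+s_i^2)\le\ell n$ and $\sum_j(1+s_j^2)\le Cm$, the pairs that meet $B$ contribute at most $\ell mn^{3/2}$ in absolute value. The diagonal terms satisfy

$$\sum_{j\notin B}\|d_j\|^2\le\ell n\sum_{j\notin B}(1+s_j^4)\le\ell n(m+n\sqrt m)\le\ell mn^{3/2}.$$

Therefore $|\sum_{j\notin B}\mathrm{He}_3(s_j)|\le\|\sum_{j\notin B}d_j\|\le\ell n^{3/4}\sqrt m$. Finally, $s^3=\mathrm{He}_3(s)+3s$ and $|\sum_{j\notin B}s_j|\le\ell\sqrt{mn}+\ell n$. ∎

## C Missing proofs from Section 3

### C.1 Proof of Theorem 3.1

Put $r^2=\Lambda/2$, $p=\varepsilon/50$, $N=n/D$ and $\theta=2t/r$. In every construction below, each sample is declared an outlier with probability at most $2p$. The other samples satisfy (5) with one common $\kappa\in[0,1]$.

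**Part (a).** By Markov's inequality, with probability at least $0.92$ there are at most $\varepsilon m$ outliers and $\sum z_j^2\le m\sigma^2/16$. Take $x=\hat x+ru$ and $\mu=-\kappa M/2$. By (5), the residual of an inlier is $z_j-\kappa\sigma/2$. So (3) holds, even with $3\sigma/4$ in place of $\sigma$. Since $\mathrm{dist}(x,\hat x)=r$, every certifier returns $R\ge r$.

**A bound on high moments.** Let $k_0\in\{4,6\}$. Suppose that for each $t$, either $\pi_t$ is standard Gaussian or

$$\int|s|^k\,d\pi_t\le C^k(1+|t|)^k(1+\beta L^k)\qquad\text{for all }k\ge k_0.\tag{11}$$

The identity $\mathrm{He}_k(s)=\mathbb E(s+\mathrm ig)^k$, with $g$ Gaussian, gives $|\mathrm{He}_k(s)|\le C^k(|s|^k+\sqrt{k!})$. Also $\mathbb E(1+|t|)^{2k}\le C^kk!$. Hence $\lambda_k\le C^k(1+\beta L^k)$. Summing a geometric series, there is an absolute $c_*>0$ such that

$$\sum_{k\ge k_0}\lambda_k^2(2/N)^{k/2}\le\frac{C(1+\beta L^{k_0})^2}{N^{k_0/2}}\qquad\text{if }\max\{1,L^2\}\le c_*\sqrt N.\tag{12}$$

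Each bound on $W$ in the four constructions below assumes this side condition for its value of $L$.

**Construction I: outliers only.** Let $s=0$ with probability $1-p$. Otherwise let $s=\pm L$ with a uniform sign, where $L=p^{-1/2}$. Three moments match the Gaussian, and (11) holds with $\beta=p$. Thus

$$W\le C/(\varepsilon^2N^2).$$

Here $\kappa=0$, and the argument for (a) shows that every point of $\hat x+\mathbb Ru$ is consistent. So $R=\infty$.

**Construction II: the hyperbola.** Let $\pi_t=\pi(\theta,1)$, with no outliers. By (6), $\lambda_1=\lambda_2=0$ and $\lambda_3^2=2/(3r^2)$. Moreover, (11) holds with $L=1/r$ and $\beta=r^2$. Using (12) with $k_0=4$, and then the side condition,

$$W\le\frac C{r^2N^{3/2}}+\frac{C(1+r^{-2})^2}{N^2}\le\frac C{A_1},\qquad A_1:=\min\{N^2,\Lambda N^{3/2}\}.$$

**Construction III: three matching moments.** Suppose $0<p\le r^2$, and let $L=\max\{1,(pr)^{-1/3}\}$. Then $p\le pL^2\le1$. Define

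$$\kappa=\frac{1-pL^2}{1-p},\qquad\theta'=-\frac{(1-p)\kappa\theta}{pL^2},\qquad\pi_t=(1-p)\,\pi(\theta,\kappa)+p\,\pi(\theta',L^2).$$

The second component consists of outliers. By (6), the first three moments of $\pi_t$ are $0,1,0$.

Since $1/r\le pL^3$, we have $|\theta'|\le2|t|L$, and $r^{2-k}\le(pL^2)^{k-2}L^{k-2}\le pL^k$ for $k\ge4$. So (11) holds with $\beta=p$. As $pL^4\le\max\{1,(pr^4)^{-1/3}\}$,

$$W\le\frac C{A_2},\qquad A_2:=\min\{N^2,\varepsilon^{2/3}\Lambda^{4/3}N^2\}.$$

**Construction IV: five matching moments.** Suppose $\varepsilon>0$ and $\Lambda\sqrt\varepsilon\ge C_1\log(1/\varepsilon)$. Let $L=p^{-1/4}$ and $\kappa=(1-pL^2)/(1-p)$.

If $|\theta|>1/(2L)$, take $\pi_t$ Gaussian and declare the sample an outlier. This has probability at most $2\exp(-r^2\sqrt p/32)\le p$ for large $C_1$.

Otherwise, take the mixture of $\pi(\theta,\kappa)$, with weight $1-p$, and the law of an outlier $L\zeta$, with weight $p$. Five Gaussian moments are matched exactly when

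$$\mathbb E\zeta^k=\omega_k:=\frac{\mathbb Eg^k-(1-p)\int s^k\,d\pi(\theta,\kappa)}{pL^k},\qquad k\le5 .$$

By (6) and $pL^4=1$,

$$\omega_1=0,\quad\omega_2=1,\quad|\omega_3|\le\tfrac12,\quad\tfrac74\le\omega_4\le3,\quad|\omega_5|\le2.$$

Let $\zeta$ follow the spectral measure, at the first basis vector, of

$$\begin{pmatrix}0&1&0\\1&\omega_3&\varphi\\0&\varphi&\chi\end{pmatrix}.$$

Its first five moments are

$$0,\quad1,\quad\omega_3,\quad1+\omega_3^2+\varphi^2,\quad2\omega_3+\omega_3^3+(2\omega_3+\chi)\varphi^2.$$

We match $\omega_4$ with $\varphi^2\in[\frac12,2]$, and then $\omega_5$ with $|\chi|\le C$. Thus $|\zeta|\le C$, and (11) holds with $\beta=p$. Taking $k_0=6$ gives

$$W\le C/(\varepsilon N^3).$$

**Part (b).** By Lemma 2.3, it suffices to find a construction with $W\le C/m_i(N)$. Then $mW\le\eta/2$ for small $c_1$.

Fix a large constant $C_*$, and choose $c_1$ small in terms of $c_*$ and $C_*$. The hypothesis gives $m_i(N)\ge N/c_1$. Since $m_i(N)\le3N^3$, we have $1\le c_*\sqrt N$. It remains to check $L^2\le c_*\sqrt N$ for the chosen construction.

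- **Case $i=0$.** Here $\varepsilon^2N$ is large, so Construction I applies.
- **Case $i=1$, with $A_2\le C_*\max\{m_0(N),A_1\}$.** As $m_1(N)\le m_0(N)+A_1+A_2$, this maximum is at least $m_1(N)/(C_*+2)$, a large multiple of $N$. If it is $m_0(N)$, Construction I applies. If it is $A_1$, then $\Lambda\sqrt N$ is large and Construction II applies.
- **Case $i=1$, otherwise.** From $A_2>C_*m_0(N)$ we get $\Lambda\ge\varepsilon>0$, so $p\le r^2$. From $A_2>C_*A_1$ we get $(\varepsilon^2\Lambda)^{1/3}\sqrt N>C_*$, which implies the side condition of Construction III. Also $m_1(N)\le3A_2$.
- **Case $i=2$.** If $\varepsilon N>C_*$, Construction IV applies. Otherwise $m_2(N)\le CN^2$ and $\Lambda\ge\varepsilon^{-1/2}\ge\sqrt{N/C_*}$. Then Construction II applies and gives $W\le C/N^2$. ∎

### C.2 Proof of Theorem 3.2

Call a quantity *small* if it falls below any prescribed absolute constant when $c_2$ is small and $C_2$ is large. Put

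$$\Gamma=1+\ell n/\sqrt m,\qquad\gamma=\ell\sqrt{n/m}+\sqrt{\varepsilon\Gamma}.$$

In all three cases $\bar m\ge m_0$, so $\gamma$ is small. By (8) with $k=2$,

$$\Big\|\sum_{O'}a_ja_j^\top\Big\|\le C\gamma m\qquad\text{for }O'\subseteq S,\ |O'|\le14\varepsilon m.\tag{13}$$

We first prove validity on arbitrary inputs. Suppose the checks pass and $x$ is consistent, and take $O,\mu,e_j$ from (4). Changing the sign of $x$ if needed, write $x=\rho\hat x+rw$, where $\rho,r\ge0$ and $w\perp\hat x$ is a unit vector. Let $s_j=a_j^\top w$.

**Validity of `Coarse`.** Since $(|\rho t_j+rs_j|-|t_j|)^2\le|\mu+e_j|$,

$$|\rho-1|\,|t_j|\le r|s_j|+\sqrt{|\mu|+|e_j|}.$$

Square and sum over $S\setminus O$, on which $\sum t_j^2\ge m/4$ by the first check and (13). This gives

$$(\rho-1)^2\le C(r^2+\Lambda).\tag{14}$$

The properties of $Z$ give

$$\frac m4r^2\le x^\top Zx-\hat x^\top Z\hat x=\sum_S\psi_j\big((a_j^\top x)^2-t_j^2\big).$$

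Indices outside $O$ contribute at most $Cm\Lambda$, by (4). As $|t_j|\le2$ on the support of $\psi$, indices in $O$ contribute at most $Cm(\gamma r^2+\varepsilon(1+\rho^2))$. Substituting (14) and absorbing the small multiples of $r^2$, we get $r^2\le C(\Lambda+\varepsilon)$. With (14), this yields $\mathrm{dist}(x,\hat x)\le C\sqrt{\Lambda+\varepsilon}$.

**Validity of `Quartic`.** By (8) with $k=3$, the fourth powers of any unit projection sum over $O\cap S$ to at most $m\delta$, where

$$\delta=\ell n^2/m+C\varepsilon^{1/3}+\ell(\varepsilon n^3/m)^{1/3}$$

is small. Take $q,v,v'$ as in Subsection B.1. Cauchy–Schwarz and (9) give

$$\sum_{O\cap S}q(a_j)^2\le2m\delta\|v\|^2\|v'\|^2+4\varepsilon m\mu^2\le(2\delta+8\varepsilon)\,m\,\mathbb Eq^2 .$$

Subtracting this from the checked inequality and using (4), we obtain $\mathbb Eq^2\le C\sigma^2$. So $\mathrm{dist}(x,\hat x)\le C\sigma$.

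**Validity of `Cubic`.** The `Coarse` checks give $r^2\le C\Lambda'$, where $\Lambda'=\Lambda+\varepsilon$. Put

$$\tau=\ell n^{3/4}/\sqrt m+\varepsilon^{1/4}\Gamma^{3/4}.$$

The hypotheses and $\varepsilon n^{3/2}\le m_0$ imply $\Lambda'n^{3/2}+\varepsilon^{2/3}\Lambda'^{4/3}n^2\le Cm_1$. Using also $\Lambda'\le2\sqrt n$,

$$\tau^2\Lambda'\le\ell\,\frac{m_1}m+C\Lambda'\sqrt\varepsilon+\ell\Big(\frac{m_1}m\Big)^{3/4},\qquad\gamma\Lambda'\le\ell\sqrt{\frac{m_1}m}+\tau^2\Lambda'.$$

Both are small. Hence $\tau r$, $\gamma r^2$ and $\gamma r$ are small.

Take $B\subseteq G$ from Lemma 2.5, and let $J=G\setminus(O\cup B)$ and $J_i=J\cap G_i$. Hölder's inequality on $(O\cap G)\setminus B$ shows that

$$\sum_{G\setminus J}(1+s_j^2)\le C\gamma m,\qquad\Big|\sum_Js_j^3\Big|\le C\tau m.$$

With the checks on $G_i$, it follows that $|J_i|\ge m/40$. Also, over $J_i$, the average of $s_j^2$ is $1+O(\gamma)$ and that of $t_j^ks_j$ is $O(\gamma)$ for $k\le2$.

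The definition of $e_j$ reads

$$r^2s_j^2+2\rho r\,t_js_j+(\rho^2-1)t_j^2-\mu=e_j.\tag{15}$$

Average (15) over $J_1$ and over $J_2$. The two averages of $t_j^2$ lie in $[\frac14,1]$ and $[\frac94,4]$, so solving the two equations gives

$$|\rho^2-1|+|\mu-r^2|\le C(\gamma r^2+\gamma\rho r+\sigma).\tag{16}$$

In particular, $\rho\in[\frac12,2]$.

Now multiply (15) by $s_j$ and sum over $J$. The term $2\rho r\sum_Jt_js_j^2$ is at least $cmr$. Bounding the other terms and using (16),

$$cr\le C\big(\tau r^2+\gamma|\rho^2-1|+\gamma|\mu|+\sigma\big)\le C(\tau r+\gamma r+\gamma)\,r+C\sigma .$$

The coefficient of $r$ on the right is small, so $r\le C\sigma$. Then (16) gives $|\rho-1|\le C\sigma$, as required.

**The checks pass.** Work on the events of Lemmas 2.4 and D.1. Let $S_0$ be the set of uncorrupted indices in $S$, so that $|S_0|\ge(1-14\varepsilon)m$.

For `Quartic`, apply Lemma D.1(b) to $S_0$.

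For `Coarse`, choose $\psi^0(t)=(\alpha+\beta t^2)\mathbf 1_{|t|\le2}$ with $\mathbb E\psi^0(t)=1$ and $\mathbb Et^2\psi^0(t)=0$. This is possible because $1$ and $t^2$ are linearly independent on $[-2,2]$. Then $\mathbb E\psi^0(t)aa^\top=I_n-\hat x\hat x^\top$.

By Bernstein's inequality and a net, the sums of $\psi^0(t_j)a_ja_j^\top$ and of $a_ja_j^\top$ over the original sample are within $\ell\sqrt{mn}$ of their means, with probability $1-m^{-2}$. The original sample also satisfies (13), with $S=[m]$. Hence $\sum_{S_0}a_ja_j^\top\succeq(1-C\gamma)mI_n$, and

$$Z^0=\sum_{S_0}\psi^0(t_j)a_ja_j^\top\quad\text{satisfies}\quad\|Z^0-m(I_n-\hat x\hat x^\top)\|\le C\gamma m.$$

Consider the convex set of sums $\sum\delta_jt_ja_j$ over $j\in S_0$ with $|t_j|\le2$, where $\|\delta\|_\infty\le1$. By Lemma D.1(c), its support function is at least $m/200$ on the unit sphere. So it contains the ball of that radius.

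We can therefore cancel $Z^0\hat x$ using weights with $\|\delta\|_\infty\le C\gamma$. Setting $\psi_j=\psi^0(t_j)+\delta_j$ on $S_0$, and zero elsewhere, changes $Z^0$ by at most $C\gamma m$ in norm. It gives $Z\hat x=0$ and $Z\succeq\frac m2(I_n-\hat x\hat x^\top)$.

For `Cubic`, the $b_j$ are standard Gaussian and independent of the $t_j$. Each index lies in $G_i$ with probability above $0.08$. The displayed checks follow from standard concentration, and Lemma 2.5 applies conditionally on the $t_j$.

The total failure probability is at most $Cm^{-2}+Ce^{-cm}\le1/m$. ∎

## D Technical lemmas

**Lemma D.1.** *Let $a_1,\dots,a_m$ be independent standard Gaussian vectors, with $m\ge Cn$. With probability at least $1-e^{-cm}$, every $U\subseteq[m]$ with $|U|\ge(1-10^{-4})m$ has the following properties.*

*(a) $\sum_Uq(a_j)^2\ge10^{-3}m\,\mathbb Eq^2$ for all $q(a)=(a^\top v)(a^\top v')-\mu$.*

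*(b) If $m\ge Cn^2$, the same holds for all polynomials of degree at most two.*

*(c) For every unit $v$, at least $m/10$ indices in $U$ have $|t_j|\in[\frac12,1]$ and $|a_j^\top v|\ge\frac1{10}$.*

*Proof.* Hypercontractivity gives $\mathbb Eq^4\le81(\mathbb Eq^2)^2$. By the Paley–Zygmund inequality, $\mathbb P(q^2\ge\frac12\mathbb Eq^2)\ge1/324$. The event in (c) has probability at least $0.2$.

Sets defined by boundedly many polynomial inequalities of bounded degree in $d$ real parameters have VC dimension $O(d)$ (Goldberg and Jerrum, 1995). Here $d=O(n)$ in (a) and (c), and $d=O(n^2)$ in (b). By the VC inequality, all empirical frequencies are within $10^{-4}$ of their probabilities. The claims follow. ∎

The last lemma is a known type of graph-matrix bound (Ahn et al., 2016; Bandeira et al., 2025). Fix a bipartite graph without isolated vertices, with *sample* vertices of size $m$ and *coordinate* vertices of size $n\le m$. Designate some vertices as row vertices and some as column vertices. A labelling gives each vertex a value in $[m]$ or $[n]$, according to its size.

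For each labelling in a fixed set, form the Wick product of the variables $(a_i)_\alpha$ over all edges $i\alpha$. Add it to the entry indexed by the row and column labels, and call the resulting matrix $X$. The matrices in Subsections B.3 and B.4 have this form, because $a_i$ and $a_j$ are independent for $i\ne j$.

A *separator* is a set of vertices meeting every path from a row vertex to a column vertex. Let $V$ be the product of all vertex sizes, and $V_0$ the least product of sizes over a separator.

**Lemma D.2.** *With probability at least $1-m^{-10}$, $\|X\|\le\ell\sqrt{V/V_0}$. The constant in $\ell$ depends only on the graph.*

*Proof.* We use the iterated non-commutative Khintchine inequality (Haagerup and Pisier, 1993; Bandeira et al., 2025). Let $g^{(1)},\dots,g^{(d)}$ be independent standard Gaussian vectors, and let

$$X'=\sum_{e_1,\dots,e_d}g^{(1)}_{e_1}\cdots g^{(d)}_{e_d}A_{e_1\dots e_d},$$

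with all dimensions at most $\Delta$. A *flattening* rearranges the entries of the matrices $A_{e_1\dots e_d}$ into one matrix, by appending each $e_l$ to either the row or the column index. The inequality states that $\mathbb E\|X'\|$ is at most $C_d\log^{d/2}(2\Delta)$ times the largest norm of a flattening.

Let $X'$ be obtained from $X$ by using an independent copy of the sample on each of the $d$ edges. Conditionally on $d^{-1/2}\sum_lg^{(l)}$ being the original sample, the expectation of $X'$ is $d^{-d/2}X$. So $\mathbb E\|X\|\le d^{d/2}\,\mathbb E\|X'\|$.

Fix a flattening. Let $\mathcal R$ consist of the row vertices and the endpoints of the edges assigned to rows, and define $\mathcal C$ similarly. Every edge lies within $\mathcal R$ or within $\mathcal C$, so $\mathcal R\cap\mathcal C$ is a separator.

The flattening has entries $0$ or $1$. It is entrywise dominated by a direct sum of all-ones blocks, one for each labelling of $\mathcal R\cap\mathcal C$. Each block has at most $V/V_0$ entries, so the norm is at most $\sqrt{V/V_0}$. This bounds $\mathbb E\|X\|$.

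Finally, norms of Gaussian chaoses satisfy $(\mathbb E\|X\|^k)^{1/k}\le C_dk^{d/2}\,\mathbb E\|X\|$, by hypercontractivity. Markov's inequality with $k$ of order $\log m$ gives the claim. ∎
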